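# Pooling Many Industries under Unknown Error Dependence: The Optimal Slope Rate in a Hierarchical Panel Data Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng, Gao and Peng (2021) study a regression with $L$ industries, $N_i$ countries in industry $i$, $T$ periods, and both global and industry-specific factors. With $\mathbb N=\sum_iN_i$, their $\sqrt{\mathbb NT}$ central limit theorem requires (1) $L^2/\mathbb N\to0$; (2) $\mathbb N=O(T)$; and (3) short-memory factors. We construct an estimator for which (2) is weakened to $L/T\to0$ and (3) is dropped. We assume strong factors, strictly exogenous and non-collinear regressors, and errors satisfying uniform covariance, fifth-moment and spectral-norm bounds. The form of the error dependence is unknown in all three dimensions. For $N_i\equiv N$, the estimation error is of order $\{NT\min(L,N,T)\}^{-1/2}$. When $\log L=o(\min(N,T))$, we prove that this rate is minimax, and that a uniformly valid centred normal limit at rate $\sqrt{LNT}$ requires $L=o(\min(N,T))$.

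## 1 Introduction

Since Bai (2009), it has been known that least squares with interactive fixed effects has biases of orders $1/N$ and $1/T$ when the errors are dependent or heteroskedastic. In a single panel with $N\asymp T$, these are as large as the standard error. If $L$ such panels share a slope but have their own factors, pooling divides the standard error by $\sqrt L$ and need not reduce the biases.

Feng, Gao and Peng (2021, henceforth FGP) identify this obstacle in a model of manufacturing productivity. Their Theorem 2.1 obtains a centred normal limit at rate $\sqrt{\mathbb NT}$ by assuming

$$
L^2/\mathbb N\to0,\qquad \mathbb N/T\to c^*<\infty,\qquad \sum_{t,s}|E[f_{it}^\top f_{is}\mid \text{regressors}]|=O(T), \tag{1.1}
$$

where $f_{it}$ collects the factors of industry $i$. Three questions remain. First, must $T$ be as large as the total number of industry-country pairs? In FGP's data, $\mathbb N=1580$ and $T\le56$. Second, is the restriction on the factors needed? It excludes a constant factor, and hence ordinary individual effects. Third, how many industries can any estimator usefully pool?

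To our knowledge, later work does not settle these questions. Kapetanios et al. (2021), Feng et al. (2024) and Jin et al. (2025) concentrate on heterogeneous slopes, although a 2023 version of Feng et al. (2024) also treats a common slope and proposes bias corrections. Freeman (2026) attains the parametric rate when the effects form a low-rank tensor, and notes that extending his method to effects of FGP's kind incurs a non-negligible bias.

For a single panel, Gao et al. (2024) correct the leading biases, and Gong and Kim (2026) reproduce them by a bootstrap under cross-sectional independence. Cui et al. (2022) avoid them by instrumental variables when the regressors have a factor structure. These results work to accuracy $o((NT)^{-1/2})$, whereas pooling needs accuracy $o((LNT)^{-1/2})$.

Under Assumptions 1 and 2 below, we make three contributions.

1. We construct an estimator with error $O_P\{(1+L/\sqrt{\mathbb N}+\sqrt{L/T})/\sqrt{\mathbb NT}\}$. It needs no model for the regressors or the error covariance. The rate $\sqrt{\mathbb NT}$ is therefore attained when $L\asymp N_i\asymp T$, a case excluded by (1.1).
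2. Given a central limit theorem for a linear function of the errors, as in FGP, the estimator has a centred normal limit when $L^2/\mathbb N\to0$ and $L/T\to0$.
3. For balanced panels with $\log L=o(N\wedge T)$, neither the rate nor these two conditions can be improved uniformly over our assumptions. If also $L=o(N^2)$, the condition $L^2/\mathbb N\to0$ remains necessary for Gaussian errors that are i.i.d. over time and independent across industries.

Our estimator replaces the orthogonal projections of least squares by oblique projections adapted to the singular values of the regressors. The closest earlier ideas are the transformed regressors of Cui et al. (2022), the bias-controlling weights of Armstrong et al. (2022), and the predetermined projections of Fan and Liao (2022).

Section 2 gives the estimator and the results, and Section 3 concludes. The proofs are in the Appendix.

We write $\|A\|$, $\|A\|_2$ and $s_k(A)$ for the Frobenius norm, spectral norm and $k$th largest singular value of $A$, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The orthogonal projection onto the column space of $A$ is $P_A$, and $M_A=I-P_A$. For a random variable, $|z|_p=(E|z|^p)^{1/p}$. The constants $c,C>0$ do not depend on $i$ or on the sample sizes. Put

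$$
\underline N=\min_iN_i,\quad \overline N=\max_iN_i,\quad n_i=N_i\wedge T,\quad m_i=N_i\vee T,\quad \underline n=\underline N\wedge T,\quad \omega=1/\log\underline n.
$$

All limits are taken as $L,\underline N,T\to\infty$.

## 2 The Methodology

Section 2.1 states the model and assumptions. Section 2.2 constructs the estimator, and Section 2.3 gives the lower bounds.

### 2.1 The Setup

FGP's model is

$$
y_{ijt}=x_{ijt}^\top\beta_0+\gamma_{ij}^{G\top}f_t^G+\gamma_{ij}^{S\top}f_{it}^S+\varepsilon_{ijt},\qquad i\le L,\ j\le N_i,\ t\le T,
$$

where $\beta_0\in\mathbb R^d$ and $d$ is fixed. Arrange industry $i$ in $N_i\times T$ matrices:

$$
Y_i=X_i[\beta_0]+\Theta_i+\mathcal E_i,\qquad X_i[b]=\sum_{a=1}^db_aX_{ia}.
$$

Here $\Theta_i$ contains both layers of factors. It has unknown rank $r_i$ and compact singular value decomposition (SVD) $U_i\Lambda_iV_i^\top$. We treat $X_{ia}$ and $\Theta_i$ as nonrandom. If they are random and independent of the errors, the results apply conditionally.

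**Assumption 1.** For constants $c_0,C_0>0$ and a known fixed integer $d_{\max}\ge1$:

1. $\|X_{ia}\|^2\le C_0N_iT$ for all $i,a$.
2. $r_i\le d_{\max}$, and $s_{r_i}(\Theta_i)\ge c_0\sqrt{N_iT}$ whenever $r_i>0$.
3. $\sum_i\sum_{k>2d_{\max}}s_k^2(X_i[v])\ge c_0\mathbb NT$ for every unit vector $v$.

**Assumption 2.**

1. The errors have mean zero, and their $\mathbb NT\times\mathbb NT$ covariance matrix has spectral norm at most $C_0$.
2. $|\langle D,\mathcal E_i\rangle|_5\le C_0\|D\|$ for all nonrandom $D$, and $\big|\|\mathcal E_i\|_2\big|_5\le C_0\sqrt{m_i}$.
3. $\max_i\|\mathcal E_i\|_2/\sqrt{N_iT}=o_P(\omega)$.

Assumption 1.2 allows constant, persistent and trending factors. Assumption 1.3 is a pooled form of the non-collinearity condition of Moon and Weidner (2015).

Assumption 2 requires no stationarity, mixing or ordering of the observations. Its second part follows from the first for Gaussian errors. Its third part is implied by FGP's Assumption 1.1. That part also follows from the second by Markov's inequality when $L\le\underline n^2$.

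These regularity conditions are not nested in FGP's. Our norm and moment bounds are uniform over industries, and our identification condition is somewhat stronger.

We start from FGP's least squares estimator,

$$
\widehat\beta\in\arg\min_b\sum_i\ \min_{\operatorname{rank}D\le d_{\max}}\|Y_i-X_i[b]-D\|^2.
$$

The following version of their preliminary rate is all we need from it.

**Lemma 2.1.** *Under Assumptions 1 and 2, $\widehat\beta-\beta_0=O_P(\underline n^{-1/2})$.*

### 2.2 On the Slope Coefficients

Fix a constant $0<\kappa\le1\wedge c_0/(16d\sqrt{2d_{\max}C_0})$. Only the constants in Assumptions 1.1 and 1.3 matter for this choice, and both concern observed regressors.

**Step 1: Blocks.** Take the SVD of $X_{ia}/\sqrt{N_iT}$. Its terms with singular value above $\kappa$ form the *leading part*, and the others form the *bulk*. Each part defines a *block system* $(B_k,Q_k^\circ,Q_k,\tau_k)_{k\le K}$.

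- For the bulk, let $\tau_k=4^{1-k}\kappa^2$, and let $K$ be the largest integer with $\tau_K\ge1/n_i$. For $k<K$, $B_k$ is the sum of the SVD terms whose squared singular value lies in $(\tau_{k+1},\tau_k]$. For $B_K$, use $(0,\tau_K]$. The matrices $Q_k^\circ$ and $Q_k$ are the orthogonal projections onto the column and row spaces of $B_k$.
- For the leading part, let $K=1$ and $\tau_1=1$, and let $B_1$ be that part. Here $Q_1^\circ$ and $Q_1$ project onto the sums of the column spaces and of the row spaces of the leading parts of all $d$ regressors.

**Step 2: Instruments.** Let $U$ and $V$ have full column rank, with $N_i$ and $T$ rows respectively. For a block system, define

$$
W_k=T^{-1}I_T+\sum_{l=1}^K(\tau_k\wedge\tau_l)Q_l,\qquad R_k(V)=I_T-V(V^\top W_kV)^{-1}V^\top W_k .
$$

Define $W_k^\circ$ and $R_k^\circ(U)$ likewise, with $(N_i,Q_l^\circ)$ in place of $(T,Q_l)$. If $U$ and $V$ have no columns, both $R$ matrices are identities. Put

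$$
\mathcal A(U,V)=\sum_{k=1}^KR_k^\circ(U)^\top B_kR_k(V).
$$

Let $A_{ia}(U,V)$ be $\sqrt{N_iT}$ times the sum of $\mathcal A(U,V)$ over the two systems. It depends only on the column spaces of $U$ and $V$, and it satisfies $U^\top A_{ia}(U,V)=0$ and $A_{ia}(U,V)V=0$.

**Step 3: Iteration.** Given $b$, let $\widehat U_i,\widehat V_i$ contain the leading singular vectors of $Y_i-X_i[b]$ whose singular values exceed $\omega\sqrt{N_iT}$, keeping at most $d_{\max}$ pairs. With $\widehat A_{ia}(b)=A_{ia}(\widehat U_i,\widehat V_i)$, put

$$
\widehat H(b)=\frac1{\mathbb NT}\sum_i\big(\langle\widehat A_{ia}(b),X_{ia'}\rangle\big)_{a,a'},\qquad
\Psi(b)=\widehat H(b)^{-1}\frac1{\mathbb NT}\sum_i\big(\langle\widehat A_{ia}(b),Y_i\rangle\big)_a .
$$

Set $b^{(0)}=\widehat\beta$ and $b^{(s+1)}=\Psi(b^{(s)})$. The estimator is $\widetilde\beta=b^{(s^*)}$, where $s^*=\lceil\log_2(\mathbb NT)\rceil$.

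The matrices $W_k$ have bounded trace and concentrate on directions in which the regressors are large. This limits the response of the instruments to noise in the estimated factors.

Write $A_{ia}=A_{ia}(U_i,V_i)$, which is nonrandom, and define

$$
H=\frac1{\mathbb NT}\sum_i\big(\langle A_{ia},X_{ia'}\rangle\big)_{a,a'},\qquad
g_i=\big(\langle A_{ia},\mathcal E_i\rangle\big)_a,\qquad
\mathcal S=\frac1{\sqrt{\mathbb NT}}\sum_ig_i .
$$

**Theorem 2.1.** *Let Assumptions 1 and 2 hold, and put $\pi=L/\sqrt{\mathbb N}+\sqrt{L/T}$.*

*(1). $\sqrt{\mathbb NT}(\widetilde\beta-\beta_0)=O_P(1+\pi)$.*

*(2). If $\pi\to0$, then $\sqrt{\mathbb NT}(\widetilde\beta-\beta_0)=H^{-1}\mathcal S+o_P(1)$. If also $H\to\Omega_2$ and $\mathcal S\to_DN(0,\Omega_1)$, then*

$$
\sqrt{\mathbb NT}(\widetilde\beta-\beta_0)\to_DN\big(0,\Omega_2^{-1}\Omega_1(\Omega_2^{-1})^\top\big).
$$

*(3). If $\sum_{i,a}\|X_{ia}\|_2^2=o(\mathbb NT)$, then (2) also holds with $M_{U_i}X_{ia}M_{V_i}$ in place of $A_{ia}$ in $H$ and $\mathcal S$.*

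*(4). Suppose that $\pi\to0$, $\overline N/\mathbb N\to0$, the $\mathcal E_i$ are independent, and $\operatorname{Var}(\mathcal S)\ge cI_d$. Put $\widehat g_i=(\langle\widehat A_{ia}(\widetilde\beta),Y_i-X_i[\widetilde\beta]\rangle)_a$ and $\widehat\Omega=(\mathbb NT)^{-1}\sum_i\widehat g_i\widehat g_i^\top$. Then*

$$
\sqrt{\mathbb NT}\,\widehat\Omega^{-1/2}\widehat H(\widetilde\beta)(\widetilde\beta-\beta_0)\to_DN(0,I_d).
$$

Condition (1.1) implies $\pi\to0$, because $L/T\le\mathbb N/(\underline NT)$. In a balanced panel, the required number of periods falls from order $LN$ to anything of larger order than $L$.

The convergence of $\mathcal S$ in part (2) corresponds to FGP's Assumption 2.2(b). In part (3), where the regressors have no dominant singular component, the limit is exactly FGP's. Otherwise the asymptotic variances can differ, and we make no efficiency claim.

### 2.3 On the Number of Industries

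Let $d=1$, $N_i\equiv N$ and $n=N\wedge T$. The error bound in Theorem 2.1(1) becomes

$$
\{NT\min(L,N,T)\}^{-1/2}. \tag{2.1}
$$

Fix any regressors $X_i$ satisfying Assumptions 1.1 and 1.3, and put

$$
q_X=1+\max_i\|X_i\|_2\sqrt{\log L/(NT)}.
$$

Call a sequence of models with these regressors *admissible* if Assumptions 1.2 and 2 hold for some constants, the $\mathcal E_i$ are independent, and $\operatorname{Var}(\operatorname{vec}\mathcal E_i)\ge I/4$.

**Theorem 2.2.** *Suppose $\log L=o(N\wedge T)$.*

*(1). There is $c>0$ such that, for every estimator $\check\beta$, some admissible sequence satisfies*

$$
\liminf\Pr\Big(|\check\beta-\beta_0|\ge c\max\Big\{\frac1{\sqrt{LNT}},\frac1{q_X\sqrt{nNT}}\Big\}\Big)\ge\frac14 .
$$

*(2). Suppose $q_X=O(1)$ and $\liminf L/n>0$. No estimator has the property that, along every admissible sequence, $\sqrt{LNT}(\check\beta-\beta_0)/\sigma\to_DN(0,1)$ for some bounded nonrandom sequence $\sigma>0$.*

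*(3). If $L=o(N^2)$, then (1) and (2) hold with $N$ in place of $n$ even when admissibility also requires the columns of $\mathcal E_i$ to be i.i.d. $N(0,\Sigma_i)$, with $I/4\le\Sigma_i\le8I$ and $\sum_{j,j'}|\Sigma_{i,jj'}|\le CN$.*

We have $q_X=O(1)$ whenever $\max_i\|X_i\|_2^2\log L=O(NT)$, as for a typical array of independent signs. Hence (2.1) is the minimax rate. For every other fixed design it is optimal up to a factor $\sqrt{\log L}$.

For admissible sequences, the variance condition in Theorem 2.1(4) follows from Lemma A.2 and Cauchy–Schwarz. Thus $L=o(N\wedge T)$ is the exact boundary for centred normal inference at rate $\sqrt{LNT}$ in this class.

The errors in part (3) satisfy FGP's stationarity, mixing and summability conditions. All these lower bounds concern uniform validity: the least favourable error laws are matched to the fixed values of the regressors and effects.

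## 3 Conclusion

Under Assumptions 1 and 2, pooling reduces the slope error at the full rate until the number of industries reaches the order of $N\wedge T$. Beyond that point, for $\log L=o(N\wedge T)$, further industries do not improve the worst-case rate.

We have not covered weak factors or lagged outcomes as regressors. Our proof that $L=o(T)$ is necessary uses nonstationary errors, so that condition might be weakened under stationarity and mixing.

# Appendix

## A.1 Notation and Outline of the Derivation

Lemma A.1 controls sums over blocks without a logarithmic loss. Lemma A.2 shows that the instruments are relevant. Lemma A.3 bounds the effect of estimating the factors in one industry, and Theorem 2.1 follows by summation and contraction. Theorem 2.2 uses Le Cam's comparison of two mixtures.

We drop $i$ when considering one industry, so $nm=NT$. In both block systems, the $Q_k$ are mutually orthogonal, as are the $Q_k^\circ$. Assumption 1.1 gives

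$$
B_k=Q_k^\circ B_kQ_k,\qquad \|B_k\|_2^2\le C\tau_k,\qquad \sum_k\tau_k(\operatorname{rank}Q_k^\circ+\operatorname{rank}Q_k)\le C. \tag{A.1}
$$

For the last bulk block, this uses $\tau_K<4/n$. For the leading system, the ranks are at most $dC_0/\kappa^2$. Also,

$$
\tau_k\ge1/n,\qquad \sum_k\tau_k^{1/2}\le2\tau_1^{1/2}\le2,\qquad K\le\sum_k\tau_k^{-1/2}\le2\sqrt n. \tag{A.2}
$$

Write $W=W_1$ and $G_k=V^\top W_kV$. The $W_k$ commute, and

$$
T^{-1}I\le W_k\le W,\quad \operatorname{tr}W\le C,\quad W_kQ_k=(\tau_k+T^{-1})Q_k,\quad \|W_k\|_2\le\tau_k+T^{-1}\le2\tau_k. \tag{A.3}
$$

Moreover,

$$
R_k(V)=W_k^{-1/2}M_{W_k^{1/2}V}W_k^{1/2},\qquad\text{so}\qquad \|Q_kR_k(V)\|_2\le1. \tag{A.4}
$$

Each statement has a transposed version for the matrices marked $\circ$.

We use three standard Gaussian facts; see Wainwright (2019) for the first two and Janson (1997, Chapter 5) for the third.

- **(G1)** For a standard Gaussian vector $z$, $\Pr(\|Dz\|>\|D\|+x\|D\|_2)\le e^{-x^2/2}$. In dimension $T$, $\Pr(\|z\|<\frac34\sqrt T)\le e^{-cT}$.
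- **(G2)** A centred Gaussian $N\times T$ matrix with covariance at most $CI$ has spectral norm above $C'(\sqrt m+x)$ with probability at most $2e^{-x^2}$.
- **(G3)** A polynomial $z$ of degree $k$ in Gaussian variables satisfies $|z|_p\le(p-1)^{k/2}|z|_2$ for $p\ge2$.

## A.2 Preliminary Lemmas

**Lemma A.1.** *For any $V$ of full column rank and any conformable $D$ and $D_k$, with $R_k=R_k(V)$:*

1. *$\sum_k\|Q_kR_kD\|^2\le\frac83\|D\|^2$ and $\|\sum_kR_k^\top Q_kD_k\|^2\le\frac83\sum_k\|D_k\|^2$;*
2. *$\sum_k\tau_k\|Q_kR_kD\|^2\le\frac43\|W^{1/2}D\|^2$;*
3. *$\sum_k\tau_k\|Q_kVG_k^{-1}\|^2\le\frac43T\operatorname{tr}\{(V^\top V)^{-1}\}$.*

**Lemma A.2.** *Under Assumption 1, $\|A_{ia}(U,V)-X_{ia}\|\le C\|X_{ia}\|_2$ whenever $U$ and $V$ have at most $d_{\max}$ columns. For all $b$ and all unit $v$, both $v^\top\widehat H(b)v$ and $v^\top Hv$ are at least $c_0/2$.*

**Lemma A.3.** *Let Assumptions 1 and 2 hold. Fix one industry, with $\Theta=U\Lambda V^\top$ of rank $r$, and one block system. There is a random variable $\xi\ge1$, not depending on $b$, with $E\xi^5\le C$ and the following property.*

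*Put $\delta=\|b-\beta_0\|$ and $D=\mathcal E+X[\beta_0-b]$, and suppose $\|D\|_2\le c_0\sqrt{NT}/8$. Let $\widehat U,\widehat V$ contain the first $r$ singular vectors of $\Theta+D$. Then $\widehat{\mathcal A}=\mathcal A(\widehat U,\widehat V)$ and $\mathcal A=\mathcal A(U,V)$ satisfy*

1. *$|\langle\widehat{\mathcal A},\Theta+\mathcal E\rangle-\langle\mathcal A,\mathcal E\rangle|\le C\xi^5(n^{-1/2}+\sqrt m\,\delta+\sqrt{NT}\,\delta^2)$;*
2. *$\|\widehat{\mathcal A}-\mathcal A\|\le C\xi^2(n^{-1/2}+\sqrt m\,\delta)$.*

## A.3 Proofs

**Proof of Lemma A.1.** Parts 1 and 2 use the "be the leader" telescoping argument of online learning (Kalai and Vempala, 2005). For $F\ge0$, let $\psi(F)=\min_B\|F^{1/2}(D-VB)\|^2$. If $F$ is a positive multiple of $W_k$, the minimizing residual is $R_kD$. Hence, for $0\le F'\le F$,

$$
\psi(F)-\psi(F')\ge\operatorname{tr}\{(R_kD)^\top(F-F')R_kD\}. \tag{A.5}
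$$

(1). Take $F_k=W_k/\tau_k$ and $F_0=0$. Then $F_k-F_{k-1}\ge\frac34Q_k$ and $F_K\le2I$. Summing (A.5) gives the first inequality. The second is its adjoint.

(2). Put $W_{K+1}=T^{-1}I$. Then $W_k-W_{k+1}\ge\frac34\tau_kQ_k$. Sum (A.5) with $(F,F')=(W_k,W_{k+1})$.

(3). The same bound gives

$$
\tfrac34\tau_kG_k^{-1}V^\top Q_kVG_k^{-1}\le G_k^{-1}(G_k-G_{k+1})G_k^{-1}\le G_{k+1}^{-1}-G_k^{-1}.
$$

The gap in the last inequality is $(G_{k+1}^{-1}-G_k^{-1})G_{k+1}(G_{k+1}^{-1}-G_k^{-1})\ge0$. Take traces and sum. ∎

**Proof of Lemma A.2.** By (A.4), $R_k^{\circ\top}B_kR_k-B_k$ has spectral norm at most $2\|B_k\|_2$. Its rank is at most $2d_{\max}$. The geometric spacing of the blocks gives $\sum_k\|B_k\|_2\le C\|X_{ia}\|_2/\sqrt{N_iT}$. The first claim follows.

For the second claim, fix $i,U,V$ and put $\mu=\kappa d\sqrt{2d_{\max}C_0}$. Write $Z=X_i[v]/\sqrt{N_iT}=Z_1+Z_2$, where $Z_1$ combines the leading parts and $Z_2$ the bulks. Then $\|Z\|,\|Z_1\|\le\sqrt{dC_0}$ and $\|Z_2\|_2\le\kappa\sqrt d$.

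Correspondingly, write $\sum_av_aA_{ia}(U,V)/\sqrt{N_iT}=Z+D_1+D_2$. The block bound and (A.2) give $\|D_2\|\le4\kappa\sqrt{2dd_{\max}}$, so $|\langle D_2,Z\rangle|\le4\mu$.

The leading systems of the $d$ regressors share their weights, so $D_1=R_1^{\circ\top}Z_1R_1-Z_1$. This matrix has rank at most $2d_{\max}$ and Frobenius norm at most $2\|Z_1\|$. Hence $|\langle D_1,Z_2\rangle|\le2\mu$.

Using the leading weights, define

$$
\mathcal T(B)=B-M_{(W^\circ)^{1/2}U}\,B\,M_{W^{1/2}V}.
$$

This is an orthogonal projection on the space of matrices, and its values have rank at most $2d_{\max}$. By (A.3) and (A.4), $Q_1R_1Q_1=Q_1M_{W^{1/2}V}Q_1$, and likewise on the left. Therefore $\langle D_1,Z_1\rangle=-\|\mathcal TZ_1\|^2$.

Since $\|\mathcal TZ_2\|^2=\langle\mathcal TZ_2,Z_2\rangle$, we have $\|\mathcal TZ_2\|\le\sqrt{2d_{\max}}\|Z_2\|_2$. It follows that $\|\mathcal TZ_1\|^2\le\|\mathcal TZ\|^2+2\mu$. Altogether,

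$$
\langle Z+D_1+D_2,Z\rangle\ge\|Z-\mathcal TZ\|^2-8\mu\ge\sum_{k>2d_{\max}}s_k^2(Z)-c_0/2.
$$

Average with weights $N_i/\mathbb N$ and apply Assumption 1.3. ∎

**Proof of Lemma A.3.** The case $r=0$ is trivial. By transposition we may assume $N\le T$. This is used only in Step 5.

*Step 1: Definition of $\xi$.* Evaluate $R_k,R_k^\circ,G_k$ at the true $U,V$, and set

$$
S_k=W_kR_k=W_k^{1/2}M_{W_k^{1/2}V}W_k^{1/2},\qquad C_k=B_kVG_k^{-1},\qquad \mathcal E^{(k)}=Q_k^\circ R_k^\circ\mathcal E.
$$

Let $\xi$ be one plus the sum of the following quantities and their transposed versions:

$$
m^{-1/2}\|\mathcal E\|_2,\quad \|U^\top\mathcal EW^{1/2}\|,\quad N^{-1/2}\|\mathcal EW^{1/2}\|,\quad \|(W^\circ)^{1/2}\mathcal EW^{1/2}\|, \tag{A.6}
$$

$$
\Big(\frac1T\sum_k\|\mathcal E^{(k)}W_kVG_k^{-1}\|^2\Big)^{1/2},\quad
\Big(\frac1n\sum_k\|\mathcal E^{(k)}S_kW^{-1/2}\|^2\Big)^{1/2},\quad
\Big(\sum_k\|\mathcal E^{(k)}S_k\|^2\Big)^{1/2}, \tag{A.7}
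$$

$$
T^{-1/2}\Big\|\sum_kC_k^\top\mathcal E^{(k)}S_kW^{-1/2}\Big\|. \tag{A.8}
$$

By Assumption 2.2 and Minkowski's inequality, any nonrandom linear map $\mathcal L$ satisfies $\big|\|\mathcal L(\mathcal E)\|\big|_5\le C_0\|\mathcal L\|_{HS}$. The Hilbert–Schmidt norm of $\mathcal E\mapsto D_1\mathcal ED_2$ is $\|D_1\|\|D_2\|$. Together with (A.3) and Assumption 2.2, this bounds the fifth moments in (A.6).

For (A.7), note that $\|Q_k^\circ R_k^\circ\|^2\le\operatorname{rank}Q_k^\circ$ and

$$
\|W_kVG_k^{-1}\|^2\le2r\tau_kT,\qquad \|S_kW^{-1/2}\|^2\le C\le Cn\tau_k,\qquad \|S_k\|^2\le C\tau_k.
$$

The required bounds follow from (A.1).

In (A.8), entry $(p,t)$ of the sum is the inner product of $\mathcal E$ with

$$
\sum_kR_k^{\circ\top}Q_k^\circ(C_ke_p)(S_kW^{-1/2}e_t)^\top,
$$

where $e_p,e_t$ are coordinate vectors. By parts 1 and 3 of Lemma A.1, the squared Hilbert–Schmidt norm of the sum is at most $\frac83\sum_k\|C_k\|^2\|S_kW^{-1/2}\|^2\le CT$. Thus $E\xi^5\le C$.

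The remaining steps are deterministic. Put

$$
\eta=\xi n^{-1/2}+\delta,\qquad \Upsilon=\sqrt n\,\eta^2+\sqrt{NT}\,\eta\delta.
$$

Then $\|D\|_2\le C\sqrt{NT}\eta$ and

$$
\eta+\sqrt m\,\delta\le\Upsilon\le C\xi^2(n^{-1/2}+\sqrt m\,\delta+\sqrt{NT}\,\delta^2).
$$

For part 1 it suffices to prove the bound $C\xi^3\Upsilon$.

*Step 2: The estimated spaces.* Let $\widehat\Lambda$ contain the first $r$ singular values of $\Theta+D$. They are at least $\frac78c_0\sqrt{NT}$. From $M_U\widehat U\widehat\Lambda=M_UD\widehat V$ we obtain $\|M_U\widehat U\|_2\le\frac17\wedge C\eta$. Hence

$$
\widehat U(U^\top\widehat U)^{-1}=U+\Pi,\qquad \|\Pi\|_2\le1\wedge C\eta.
$$

Multiply $(\Theta+D)^\top\widehat U=\widehat V\widehat\Lambda$ on the right by $(U^\top\widehat U)^{-1}\Lambda^{-1}$. This shows that $\widehat V$ has the same column space as

$$
\widetilde V=V+\Delta,\qquad \Delta=D^\top(U+\Pi)\Lambda^{-1},\qquad \|\Delta\|_2\le\tfrac14.
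$$

Split $\Delta=\Delta_1+\Delta_2$ according to $D=\mathcal E+X[\beta_0-b]$. By (A.6) and Assumption 1,

$$
\sqrt T\|W^{1/2}\Delta_1\|\le C\xi(N^{-1/2}+\eta)\le C\xi\eta,\qquad \|\Delta_2\|\le C\delta. \tag{A.9}
$$

Consequently,

$$
\rho_k:=\sqrt T\|W_k^{1/2}\Delta\|\le C(\xi\eta+\sqrt{T\tau_k}\,\delta),\qquad \rho_k\le\rho:=\rho_1. \tag{A.10}
$$

Define $\widetilde U=U+\Delta^\circ$ and $\rho_k^\circ$ by transposition. Let $\widetilde R_k,\widetilde R_k^\circ,\widetilde G_k,\widetilde C_k$ be evaluated at $\widetilde U,\widetilde V$. Then $\widehat{\mathcal A}-\mathcal A=J_1+J_2+J_3$, where

$$
J_1=\sum_kR_k^{\circ\top}B_k(\widetilde R_k-R_k),\quad
J_2=\sum_k(\widetilde R_k^\circ-R_k^\circ)^\top B_kR_k,\quad
J_3=\sum_k(\widetilde R_k^\circ-R_k^\circ)^\top B_k(\widetilde R_k-R_k).
$$

*Step 3: The terms $J_1$ and $J_2$.* Since $\widetilde R_k\widetilde V=0$ and $V^\top W_kR_k=0$, we have the exact identities

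$$
\widetilde R_k-R_k=\widetilde R_k(I-R_k)-(I-\widetilde R_k)R_k
=-\widetilde R_k\Delta G_k^{-1}V^\top W_k-\widetilde V\widetilde G_k^{-1}\Delta^\top S_k,
$$

$$
\widetilde C_k-C_k=B_k\widetilde R_k\Delta G_k^{-1}-\widetilde C_k\Delta^\top W_kVG_k^{-1}.
$$

Parts 2 and 3 of Lemma A.1 give

$$
\sum_k\|B_k\widetilde R_k\Delta\|^2\le C\rho^2/T,\qquad \sum_k(\|C_k\|^2+\|\widetilde C_k\|^2)\le CT. \tag{A.11}
$$

Also $\|G_k^{-1}\|_2\le T$ and $\|\Delta^\top W_kVG_k^{-1}\|_2\le\rho$. The second identity and (A.11) therefore yield

$$
\sum_k\|\widetilde C_k-C_k\|^2\le CT(1\wedge\rho)^2. \tag{A.12}
$$

The first identity gives

$$
-\langle J_1,\mathcal E\rangle=\sum_k\langle B_k\widetilde R_k\Delta,\mathcal E^{(k)}W_kVG_k^{-1}\rangle
+\sum_k\langle C_k,\mathcal E^{(k)}S_k\Delta\rangle
+\sum_k\langle\widetilde C_k-C_k,\mathcal E^{(k)}S_k\Delta\rangle .
$$

In absolute value, the first sum is at most $C\xi\rho$ by (A.7) and (A.11). The second is at most $\xi\rho$ by (A.8).

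For the third, use the second quantity in (A.7) on $\Delta_1$ and the third on $\Delta_2$. By (A.9) and (A.12), the sum is bounded by

$$
C\xi(1\wedge\rho)(\sqrt n\,\xi\eta+\sqrt T\delta)\le C\xi\{\sqrt n\,\xi\eta(\xi\eta+\sqrt T\delta)+\sqrt T\delta\}\le C\xi^3\Upsilon.
$$

Since $\rho\le C\xi\Upsilon$, we obtain $|\langle J_1,\mathcal E\rangle|\le C\xi^3\Upsilon$. Transposition gives the same bound for $J_2$.

*Step 4: The term $J_3$.* Put $O_k=P_{W_k^{1/2}V}-P_{W_k^{1/2}\widetilde V}$. The two projections have equal rank, so

$$
\|O_k\|=\sqrt2\,\|M_{W_k^{1/2}\widetilde V}W_k^{1/2}\Delta G_k^{-1/2}\|\le\sqrt2\rho_k.
$$

By (A.3) and (A.4),

$$
Q_k(\widetilde R_k-R_k)=(\tau_k+T^{-1})^{-1/2}Q_kO_kW_k^{1/2}. \tag{A.13}
$$

Use (A.13) on both sides of $B_k$, together with $\|(W_k^\circ)^{1/2}\mathcal EW_k^{1/2}\|\le\xi$. By (A.2) and (A.10),

$$
|\langle J_3,\mathcal E\rangle|\le C\xi\sum_k\tau_k^{-1/2}\rho_k^\circ\rho_k
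\le C\xi(\sqrt n\,\xi^2\eta^2+K\xi\eta\sqrt m\,\delta+\sqrt{NT}\delta^2)\le C\xi^3\Upsilon.
$$

*Step 5: The remaining factor component.* We have $\Theta=(\widetilde U-\Delta^\circ)\Lambda(\widetilde V-\Delta)^\top$, while $\widetilde U^\top\widehat{\mathcal A}=0$ and $\widehat{\mathcal A}\widetilde V=0$. Thus

$$
\langle\widehat{\mathcal A},\Theta\rangle=\sum_k\langle Q_k^\circ\widetilde R_k^\circ\Delta^\circ\Lambda,\ B_k\widetilde R_k\Delta\rangle .
$$

Step 2 gives $\|\Delta^\circ\Lambda\|\le C\|D\|_2\le C\sqrt{NT}\eta$. By Lemma A.1(1) and (A.11), the absolute value of the sum is at most $C\sqrt N\eta\rho$. Since $N=n$, this is at most $C\xi\Upsilon$. Part 1 follows.

Finally, (A.4) and (A.13) give $\|\widehat{\mathcal A}-\mathcal A\|\le C\sum_k\sqrt{\tau_k}(\rho_k+\rho_k^\circ)$. Part 2 follows from (A.10). ∎

**Proof of Lemma 2.1.** Let $\widehat\Theta_i$ be the minimizing matrices. Put $h=\beta_0-\widehat\beta$, $D_i=X_i[h]+\Theta_i-\widehat\Theta_i$ and $z^2=\sum_i\|D_i\|^2$. Assumption 1 gives $z^2\ge c_0\mathbb NT\|h\|^2$, and hence $\sum_i\|\Theta_i-\widehat\Theta_i\|^2\le Cz^2$. By optimality and the rank bound,

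$$
z^2\le2\Big|\sum_i\langle D_i,\mathcal E_i\rangle\Big|\le O_P(\sqrt{\mathbb NT})\|h\|+Cz\Big(\sum_i\|\mathcal E_i\|_2^2\Big)^{1/2}.
$$

Therefore $z^2=O_P(\sum_im_i)=O_P(\mathbb NT/\underline n)$. ∎

**Proof of Theorem 2.1.** (1). Work on the event $\max_i\|\mathcal E_i\|_2/\sqrt{N_iT}\le\omega/2$, whose probability tends to one. In large samples, every $b$ with $\delta=\|b-\beta_0\|\le\omega^2$ satisfies

$$
\|\mathcal E_i+X_i[\beta_0-b]\|_2\le\omega\sqrt{N_iT}\le c_0\sqrt{N_iT}/8\qquad\text{for all }i.
$$

By Weyl's inequality, the estimator then keeps exactly $r_i$ singular pairs. Let $\xi_i$ be the largest of the variables in Lemma A.3 over the $2d$ block systems of industry $i$. Put

$$
e_i(b)=\big(\langle\widehat A_{ia}(b),\Theta_i+\mathcal E_i\rangle\big)_a-g_i.
$$

Lemma A.3 gives

$$
\|e_i(b)\|\le C\xi_i^5\{\sqrt{m_i}+N_iT(\underline n^{-1/2}+\delta)\delta\}, \tag{A.14}
$$

and by definition

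$$
\Psi(b)-\beta_0=\widehat H(b)^{-1}\frac1{\mathbb NT}\sum_i\{g_i+e_i(b)\}. \tag{A.15}
$$

Lemma A.2 gives $\|\widehat H(b)^{-1}\|_2\le2/c_0$. With Assumption 2.1, it also gives $\mathcal S=O_P(1)$. Moreover,

$$
\sum_i\sqrt{m_i}\le\sqrt{L\mathbb N}+L\sqrt T=\pi\sqrt{\mathbb NT}.
$$

By Markov's inequality, there are variables $u=O_P((1+\pi)/\sqrt{\mathbb NT})$ and $\zeta=O_P(1)$, not depending on $b$, such that

$$
\|\Psi(b)-\beta_0\|\le u+\zeta(\underline n^{-1/2}+\omega^2)\delta\qquad\text{for }\delta\le\omega^2.
$$

Note that $u=O_P(1/\underline n)$. With probability tending to one, $u\le\omega^2/2$, the coefficient of $\delta$ is at most $1/2$, and $\|\widehat\beta-\beta_0\|\le\omega^2$ by Lemma 2.1. All iterates then stay in this ball, and $\|b^{(s)}-\beta_0\|\le2u+2^{-s}$. This proves the rate for both $b^{(s^*-1)}$ and $\widetilde\beta$.

(2). Let $b$ be either of these two iterates. If $\pi\to0$, then $\delta=O_P((\mathbb NT)^{-1/2})$, and (A.14) gives

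$$
\sum_i\|e_i(b)\|=o_P(\sqrt{\mathbb NT}). \tag{A.16}
$$

Since $m_i\le\mathbb NT/\underline n$, Lemma A.3(2) gives

$$
\|\widehat H(b)-H\|\le C\sum_i\frac{N_i}{\mathbb N}\xi_i^2(n_i^{-1/2}+\sqrt{m_i}\delta)=o_P(1).
$$

Substitute these bounds in (A.15).

(3). Both $A_{ia}$ and $M_{U_i}X_{ia}M_{V_i}$ are within $C\|X_{ia}\|_2$ of $X_{ia}$ in Frobenius norm. The replacement changes $H$ by $o(1)$ by Cauchy–Schwarz, and $\mathcal S$ by $o_P(1)$ by Assumption 2.1.

(4). We have $\sum_iE\|g_i\|^4\le C\sum_i(N_iT)^2=o((\mathbb NT)^2)$. Lyapunov's theorem gives $\operatorname{Var}(\mathcal S)^{-1/2}\mathcal S\to_DN(0,I_d)$. Chebyshev's inequality gives $(\mathbb NT)^{-1}\sum_ig_ig_i^\top-\operatorname{Var}(\mathcal S)\to_P0$. By (A.16),

$$
\sum_i\|\widehat g_i-g_i\|^2\le2\Big(\sum_i\|e_i(\widetilde\beta)\|\Big)^2+C\sum_i(N_iT)^2\|\widetilde\beta-\beta_0\|^2=o_P(\mathbb NT).
$$

Thus $\widehat\Omega-\operatorname{Var}(\mathcal S)\to_P0$, and the result follows from (2). ∎

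**Proof of Theorem 2.2.** Put $\delta=c_1/(q_XN\sqrt T)$ for a small constant $c_1>0$. For each $X=X_i$,

$$
\delta(\|X\|+2\|X\|_2\sqrt{\log L})\le Cc_1/\sqrt N. \tag{A.17}
$$

Steps 1 and 2 each construct two mixtures of admissible models, with slopes $0$ and $\delta$, whose total variation distance tends to zero. Admissibility holds uniformly over the components. The constructions are independent across industries, and $\Xi$ denotes a standard Gaussian $N\times T$ matrix.

*Step 1: General errors.* Admissibility is preserved by transposition, so for (1) and (2) we may assume $N=n$. Put $J=N\delta X$ and $\varrho=\sqrt{1-1/N}$. Draw $f\sim N(0,I_T)$, $u\sim N(0,I_T/N)$ and $\Xi$ independently, and set

$$
g=\varrho f+u,\qquad Y=1_Ng^\top+Jgu^\top+\Xi.
$$

Then $g\sim N(0,I_T)$, and $v=u-g/N\sim N(0,\varrho^2I_T/N)$ is independent of $g$. The same matrix $Y$ has two representations:

$$
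Y=(1_N+Jg/N)g^\top+\{Jgv^\top+\Xi\}, \tag{A.18}
$$

$$
Y=\delta X+\varrho1_Nf^\top+\{(1_N+\varrho Jf)u^\top+J(uu^\top-I_T/N)+\Xi\}. \tag{A.19}
$$

Given $g$, (A.18) is a one-factor model with slope $0$ and centred errors. Given $f$, (A.19) is such a model with slope $\delta$.

Let $\mathcal F=\{z:\|Jz\|\le\sqrt N,\ \|z\|\ge\sqrt T/2\}$. By (A.17) and (G1), each of $f$ and $g$ lies outside $\mathcal F$ with probability at most $L^{-2}+e^{-cT}=o(1/L)$.

When the conditioning vector lies in $\mathcal F$, the factor matrix has singular value at least $\sqrt{NT}/4$. The errors other than $J(uu^\top-I_T/N)$ are Gaussian with covariance between $I$ and $5I$, so (G2) applies to them.

The remaining term is uncorrelated with those errors, and

$$
\operatorname{Var}\langle D,J(uu^\top-I_T/N)\rangle\le2\|J\|_2^2\|D\|^2/N^2\le2\|D\|^2/N.
$$

Thus (G3) bounds the fifth moments of its linear functions. Its spectral norm is at most $\|Ju\|\|u\|+1$. By (G1), this bound has $L^5$ norm at most $C\sqrt T$ and exceeds $C\sqrt T$ with probability $o(1/L)$. Assumption 2 therefore holds.

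Condition on $g_i\in\mathcal F_i$ for all $i$ to obtain the first mixture, and on $f_i\in\mathcal F_i$ for all $i$ to obtain the second. Both are within $o(1)$ of the unconditional law of $(Y_i)$.

*Step 2: Gaussian errors, i.i.d. over time.* Now $L=o(N^2)$, and we do not assume $N\le T$. Let $Y=1_Nf^\top+\Xi$, with independent $f\sim N(0,I_T)$. Its columns are i.i.d. $N(0,\Omega)$, where $\Omega=I+N\iota\iota^\top$ and $\iota=1_N/\sqrt N$. By (G1), the joint law over industries is within $o(1)$ of an admissible mixture with slope $0$. We show that it is also close to one with slope $\delta$.

Put $Z=Y-\delta X$ and redefine $J=-\delta\Omega^{-1}X$. Draw an independent $\nu\sim N(0,I_T)$ and define $h$ by

$$
h=Z^\top\alpha+\nu,\qquad \alpha=\iota+Jh.
$$

The solution is unique almost surely, because $\det(I_T-Z^\top J)$ is a nonzero polynomial in $Z$. Changing variables from $\nu$ to $h$, the density of $(Z,h)$ is proportional to

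$$
\exp\{-\tfrac12\operatorname{tr}(Z^\top\Omega^{-1}Z)-\tfrac12\|h-Z^\top\alpha\|^2\}\,\ell(Z),\qquad \ell(Z)=|\det(I_T-Z^\top J)|\,e^{\langle J,Z\rangle}.
$$

For fixed $h$, the exponential factor is proportional to the density of the law $\mathbb P_h$ of

$$
Z=wh^\top+\Sigma^{1/2}\Xi',\qquad \Sigma=(\Omega^{-1}+\alpha\alpha^\top)^{-1},\qquad w=\Sigma\alpha=\frac{\Omega\alpha}{1+\alpha^\top\Omega\alpha},
$$

where $\Xi'$ is standard Gaussian. Under $\mathbb P_h$, $Y$ follows a one-factor model with slope $\delta$. Define

$$
\mathcal H=\{h:\delta\|Xh\|\le1/2,\ \|h\|\ge\sqrt{NT}/4\}.
$$

*(a) $\Pr(h\notin\mathcal H)=o(1/L)$.* Note that $\operatorname{tr}\Omega=2N$ and $\|\Omega\|_2=N+1$. For small $c_1$, (G1) and (A.17) give $\delta\|XZ^\top\|\le1/8$ and $\delta\|X\nu\|\le1/8$, except with probability $2L^{-2}$. On this event,

$$
\delta\|Xh\|\le\tfrac18(1+\delta\|Xh\|)+\tfrac18,
$$

so $\|\alpha-\iota\|\le\delta\|Xh\|\le2/7$. Also,

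$$
h=\sqrt N(\iota^\top\alpha)f+(\Xi-\delta X)^\top\alpha+\nu.
$$

By (G1) and (G2), $\|h\|\ge\frac38\sqrt{NT}-C\sqrt m\ge\sqrt{NT}/4$, except with further probability $Ce^{-cn}$.

*(b) $\mathbb P_h$ is admissible for $h\in\mathcal H$.* Here $\|\alpha-\iota\|\le1/2$. Every vector $x$ therefore satisfies $\|x\|\le2(\|M_\iota x\|+|\alpha^\top x|)$. Since $M_\iota\le\Omega^{-1}\le I$, it follows that $I/4\le\Sigma\le8I$.

Consequently $\|w\|\|h\|\ge\sqrt{NT}/32$. As $\Sigma-I$ has rank at most two, $\sum_{j,j'}|\Sigma_{jj'}|\le N+N\|\Sigma-I\|\le CN$. Assumption 2 follows from (G2).

*(c) For $h\in\mathcal H$, the conditional law of $Z$ is close to $\mathbb P_h$.* All orders below are uniform over $i$ and $\mathcal H$. We have $\alpha^\top\Omega\alpha\ge N/4$ and $w^\top J=-\delta\alpha^\top X/(1+\alpha^\top\Omega\alpha)$. Hence $\|w^\top J\|=O(N^{-3/2})$, and $\theta=w^\top Jh$ satisfies $|\theta|\le3/N$. Put

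$$
J_0=\Sigma^{1/2}J,\qquad J_*=J_0(I_T-hw^\top J)^{-1}=J_0+\frac{J_0h\,w^\top J}{1-\theta}.
$$

Then $\|J_0\|=O(N^{-1/2})$ and $\|J_*-J_0\|=O(N^{-3/2})$. Under $\mathbb P_h$,

$$
\ell=(1-\theta)e^\theta\ell_0,\qquad \ell_0=|\det(I_T-\Xi'^\top J_*)|\,e^x,\qquad x=\langle J_0,\Xi'\rangle.
$$

Expand the determinant as $\sum_{k\ge0}(-1)^kp_k$, where $p_k$ is the sum of the principal $k\times k$ minors of $\Xi'^\top J_*$. Thus $p_0=1$ and $p_1=\langle J_*,\Xi'\rangle$. By rotation invariance, we may take $J_*$ diagonal when computing moments. Distinct monomials in the minors are then orthogonal, so

$$
Ep_k^2=k!\sum_{j_1<\dots<j_k}s_{j_1}^2(J_*)\cdots s_{j_k}^2(J_*)\le\|J_*\|^{2k}.
$$

By (G3), $|p_k|_4\le(\sqrt3\|J_*\|)^k$. The determinant therefore equals $1-x+R$, with $|R|_4=O(1/N)$. Since $x$ is centred Gaussian with variance $O(1/N)$, and

$$
|\ell_0-1|\le|(1-x)e^x-1|+|R|e^x\le(x^2+|R|)e^{|x|},
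$$

we obtain $|\ell_0-1|_2=O(1/N)$.

The conditional law of $Z$ has density $\ell_0/E\ell_0$ relative to $\mathbb P_h$, so its chi-square divergence from $\mathbb P_h$ is $O(N^{-2})$. Over all industries the divergence is at most $(1+CN^{-2})^L-1\to0$. Mix $\bigotimes_i\mathbb P_{h_i}$ over the law of $(h_i)$ conditioned on $h_i\in\mathcal H_i$ for all $i$. By (a), this is the required mixture with slope $\delta$.

*Step 3: Conclusions.* For either pair of mixtures, the probability of $\{\check\beta\ge\delta/2\}$ under the first and that of $\{\check\beta<\delta/2\}$ under the second sum to at least $1-o(1)$. Some component therefore has $\Pr(|\check\beta-\beta_0|\ge\delta/2)\ge1/2-o(1)$.

Next take $\Theta_i=1_N1_T^\top$, independent $N(0,1)$ errors, and slopes $0$ and $\delta'=(C_0LNT)^{-1/2}$. The Kullback–Leibler divergence is at most $1/2$. By Pinsker's inequality, one of these two models has $\Pr(|\check\beta-\beta_0|\ge\delta'/2)\ge1/4$. Using the larger of $\delta$ and $\delta'$ at each sample size proves (1).

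For (2), choose components $\mathbb P_0$ and $\mathbb P_\delta$ of the two mixtures such that

$$
\mathbb P_0(\check\beta\le0)\le\mathbb P_\delta(\check\beta\le0)+o(1).
$$

If the stated normal limit held, the left side would tend to $1/2$. The right side would have upper limit below $1/2$, because $\sqrt{LNT}\delta=c_1q_X^{-1}\sqrt{L/N}$ is bounded away from zero and $\sigma$ is bounded. This is a contradiction.

Applying these arguments to the mixtures of Step 2 proves (3). ∎
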